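# A Short Analysis of Gradient-Free Methods for Nonconvex Nonsmooth Stochastic Compositional Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Liu, Luo and Low (NeurIPS 2024) showed that their method GFCOM⁺ reaches a $(\delta,\epsilon)$-Goldstein stationary point of a composition of two Lipschitz expectations with $\mathcal O(d^{3.5}\delta^{-3}\epsilon^{-5})$ function queries. This paper gives a short, self-contained proof of their theorem, for the same algorithm, assumptions and stepsize. We regard a finite difference as a vector in a Hilbert space, which a linear contraction maps to the smoothed gradient. The smoothness of the surrogate, the bias from the inner samples and the drift of the recursive estimator are then all controlled by distances in that space. The argument needs neither concentration of measure nor volume estimates for balls, and it improves the complexity to $\mathcal O(d^{2.5}\delta^{-3}\epsilon^{-5})$.

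## 1 Introduction

We study the stochastic compositional optimization (SCO) problem

$$\min_{x\in\mathbb R^d}\Phi(x)\triangleq f(g(x)),\qquad f(y)\triangleq\mathbb E_\xi[F(y;\xi)],\qquad g(x)\triangleq\mathbb E_\zeta[G(x;\zeta)]. \tag{1}$$

The components $F(\cdot;\xi):\mathbb R^k\to\mathbb R$ and $G(\cdot;\zeta):\mathbb R^d\to\mathbb R^k$ are Lipschitz, and only their values can be queried. Neither convexity nor smoothness is assumed.

Liu et al. [1] introduced two methods for Problem (1), called GFCOM and GFCOM⁺. Their main result is the guarantee for GFCOM⁺ [1, Theorem 4.3 and Corollary 4.4]. Its proof imports two dimension-dependent estimates. One is the smoothness of the randomized surrogate, which rests on the volume of the overlap of two balls. The other is the second moment of the two-point estimator, which rests on concentration on the sphere. The proof then treats the inner samples through a five-term expansion and a separate bias calculation.

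We observe that almost all of this work can be done by one application of the Cauchy–Schwarz inequality, followed by triangle inequalities. What remains is to compare the values of a Lipschitz function at two antipodal points, and we do so by integrating along a half circle. The resulting proof uses no lemma from the optimization literature. It contains GFCOM as a special case and saves a factor of $d$, as Table 1 shows.

**Table 1:** Stochastic zeroth-order complexity of finding a $(\delta,\epsilon)$-Goldstein stationary point of Problem (1).

| Methods | Complexity | Reference |
|---|---|---|
| GFCOM | $\mathcal O(d^{3.5}\delta^{-3}\epsilon^{-6})$ | [1, Corollary 4.2] |
| GFCOM⁺ | $\mathcal O(d^{3.5}\delta^{-3}\epsilon^{-5})$ | [1, Corollary 4.4] |
| GFCOM | $\mathcal O(d^{2.5}\delta^{-3}\epsilon^{-6})$ | Remark 4.3 |
| GFCOM⁺ | $\mathcal O(d^{2.5}\delta^{-3}\epsilon^{-5})$ | Corollary 4.2 |

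## 2 Related Work

This section describes the closest results and the origin of the ideas we use.

### 2.1 Stochastic Compositional Optimization

Wang et al. [2] gave non-asymptotic rates for smooth SCO. For the general Lipschitz problem, the closest work is that of Liu et al. [1], and we know of no other proof of their theorem. We keep their idea of comparing the estimator with the smoothed gradient of a composition whose inner function is a mini-batch average. Pougkakiotis and Kalogerias [3] studied a related zeroth-order setting in which the errors in function values are uniformly bounded.

### 2.2 Non-Asymptotic Analysis of Gradient-Free Methods

Zhang et al. [4] began the complexity theory of Goldstein stationarity, and Lin et al. [5] connected it with randomized smoothing. For problems without composition, Chen et al. [6] improved the rate with the recursive estimator of Nguyen et al. [7] and Fang et al. [8]. Kornowski and Shamir [9] obtained linear dependence on $d$ with a different algorithm. Like [1, 6], we use the two standard steps for recursive estimators, namely orthogonality of martingale increments [7, 8] and a descent inequality that retains the squared step length [10].

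The formula for the smoothed gradient appears in Flaxman et al. [11]. The smoothness and second-moment estimates mentioned in Section 1 come from [12, 13] and [14], respectively. Akhavan et al. [15] bound such second moments with a Poincaré inequality. Our half-circle computation is an instance of the Maurey–Pisier rotation argument [16]; see [17] for its extension to rotationally invariant measures. In convex optimization with adversarial noise, it is known that a value error of size $\Delta$ biases the spherical estimator by only $\sqrt d\,\Delta/\delta$ [18, 19]. Our contraction is the mean-square form of that fact.

## 3 Preliminaries

We fix the setting and then introduce the Hilbert space in which the analysis takes place.

### 3.1 Notations and Assumptions

The Euclidean norm is $\|\cdot\|$. Throughout, $u$ is uniform on the unit ball of $\mathbb R^d$ and $w$ is uniform on the unit sphere. The variables $w$, $\xi$ and $\zeta$ are independent. The following assumptions are those of [1].

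**Assumption 3.1.** *The maps $F(\cdot;\xi)$ and $G(\cdot;\zeta)$ have Lipschitz constants $L_f(\xi)$ and $L_g(\zeta)$, where $\mathbb E[L_f(\xi)^2]\le G_f^2$ and $\mathbb E[L_g(\zeta)^2]\le G_g^2$ for some $G_f,G_g>0$.*

**Assumption 3.2.** *For every $x$, we have $\mathbb E\|G(x;\zeta)-g(x)\|^2\le\sigma_0^2$.*

**Assumption 3.3.** *The initial point satisfies $\Phi(x_0)-\inf\Phi\le R<\infty$.*

We fix $\delta>0$ and write
$$L\triangleq G_fG_g,\qquad \beta\triangleq\sqrt d\,L/\delta .$$
By Jensen's inequality, $f$, $g$ and $\Phi$ have Lipschitz constants $G_f$, $G_g$ and $L$.

### 3.2 Convergence Criteria for Nonsmooth Functions

**Definition 3.4** ([4])**.** *The Clarke subdifferential $\partial\Phi(x)$ is the convex hull of all limits of $\nabla\Phi(x_n)$ along points of differentiability $x_n\to x$. The Goldstein subdifferential is $\partial_\delta\Phi(x)\triangleq\operatorname{conv}\bigcup_{\|y-x\|\le\delta}\partial\Phi(y)$. A point $x$ is $(\delta,\epsilon)$-Goldstein stationary if $\operatorname{dist}(0,\partial_\delta\Phi(x))\le\epsilon$.*

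As in [1], a random output is required to meet this condition in mean square.

### 3.3 Randomized Smoothing

The smoothed surrogate is $\Phi_\delta(x)\triangleq\mathbb E[\Phi(x+\delta u)]$. Let $\mathcal H$ be the Hilbert space of real functions $p(w,\xi)$ with $\|p\|_{\mathcal H}^2\triangleq\mathbb E[p(w,\xi)^2]<\infty$. For a Lipschitz map $h:\mathbb R^d\to\mathbb R^k$ and a point $x$, define the finite difference $P_h(x)\in\mathcal H$ by

$$P_h(x)(w,\xi)\triangleq\frac{\sqrt d}{2\delta}\Big(F(h(x+\delta w);\xi)-F(h(x-\delta w);\xi)\Big).$$

Define also the linear map $A:\mathcal H\to\mathbb R^d$ by

$$Ap\triangleq\sqrt d\;\mathbb E[p(w,\xi)\,w].$$

Appendix A shows that $A$ is a contraction and that $AP_g(x)=\nabla\Phi_\delta(x)\in\partial_\delta\Phi(x)$.

## 4 Algorithms for Nonconvex Nonsmooth SCO

We now express the method of Liu et al. [1] in this notation and state its guarantee.

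### 4.1 The Algorithms

Neither $A$ nor $g$ is available. Iteration $t$ therefore draws fresh independent samples $\{\zeta_{t,i}\}_{i=1}^{r_t}$ and $\{(w_{t,j},\xi_{t,j})\}_{j=1}^{n_t}$, and uses the empirical versions

$$g_t\triangleq\frac1{r_t}\sum_{i=1}^{r_t}G(\cdot;\zeta_{t,i}),\qquad A_tp\triangleq\frac{\sqrt d}{n_t}\sum_{j=1}^{n_t}p(w_{t,j},\xi_{t,j})\,w_{t,j}. \tag{2}$$

> **Algorithm 1:** GFCOM⁺$(x_0,\eta,T,b_f,b_f',b_g,b_g',m)$ of [1]
>
> For $t=0,\dots,T-1$:
>
> 1. Take $(n_t,r_t)=(b_f,b_g)$ if $m$ divides $t$, and $(n_t,r_t)=(b_f',b_g')$ otherwise.
> 2. Draw $g_t$ and then $A_t$ as in (2). Write $p_t=P_{g_t}(x_t)$.
> 3. Set $v_t=A_tp_t$ if $m$ divides $t$, and $v_t=v_{t-1}+A_t(p_t-p_{t-1})$ otherwise.
> 4. Set $x_{t+1}=x_t-\eta v_t$.
>
> Output $x_{\rm out}$, chosen uniformly from $x_0,\dots,x_{T-1}$.

The vectors $A_tp_t$ and $A_tp_{t-1}$ are the vectors $\mathbf q_t$ and $\mathbf q_{t-1}$ of [1, Algorithm 2]. The pseudocode there is not fully consistent in its indices, and we follow the version that is analyzed [1, Eq. (7) and Appendix C]. In that version, $x_{t-1}$ keeps its own inner batch $g_{t-1}$ and the output index ranges over $0,\dots,T-1$. The case $m=1$ is GFCOM.

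### 4.2 Convergence Analysis

The following bound is proved in Appendix B.

**Theorem 4.1.** *Let Assumptions 3.1–3.3 hold. If $0<\eta\le\delta/(2L\sqrt d)$ and $b_f'\ge d(m-1)$, then Algorithm 1 satisfies*

$$\mathbb E\|\nabla\Phi_\delta(x_{\rm out})\|^2\le\frac{2(R+\delta L)}{\eta T}+\frac{20\,dL^2}{b_f}+\frac{36\,dG_f^2\sigma_0^2}{\delta^2\min\{b_g,b_g'\}}. \tag{3}$$

Liu et al. [1, Theorem 4.3] take $\eta=\delta/(2L\sqrt d)$, their constant $c$ being $1$. They also take $m=\Theta(L/\epsilon)$ and $b_f'=\Theta(dL/\epsilon)$, and their proof needs the hidden constants to satisfy $b_f'\ge5dm$. These parameters are admissible in Theorem 4.1, which gives

$$\mathbb E\|\nabla\Phi_\delta(x_{\rm out})\|^2=\mathcal O\!\left(\frac{\sqrt d\,LR}{\delta T}+\frac{\sqrt d\,L^2}{T}+\frac{dL^2}{b_f}+\frac{dG_f^2\sigma_0^2}{\delta^2b_g}+\frac{dG_f^2\sigma_0^2}{\delta^2b_g'}\right).$$

This is their bound, with $d$ in place of $d^2$ in the last two terms.

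Every point is $(\delta,L)$-Goldstein stationary, so we may suppose that $0<\epsilon\le L$. The choice

$$\begin{gathered}\eta=\frac1{2\beta},\qquad T=\left\lceil\frac{12\beta(R+\delta L)}{\epsilon^2}\right\rceil,\qquad m=\left\lceil\frac L\epsilon\right\rceil,\\ b_f=60dm^2,\qquad b_f'=dm,\qquad b_g=b_g'=1+\left\lfloor\frac{108\,dG_f^2\sigma_0^2}{\delta^2\epsilon^2}\right\rfloor\end{gathered} \tag{4}$$

then yields the oracle complexity.

**Corollary 4.2.** *Let Assumptions 3.1–3.3 hold. With the parameters (4), Algorithm 1 satisfies $\mathbb E[\operatorname{dist}(0,\partial_\delta\Phi(x_{\rm out}))^2]\le\epsilon^2$, and its number of queries to $F$ and $G$ is*

$$\mathcal O\!\left(\frac{d^{1.5}L^2(R+\delta L)}{\delta\epsilon^3}\left(1+\frac{dG_f^2\sigma_0^2}{\delta^2\epsilon^2}\right)\right). \tag{5}$$

For comparison, put $B=d^2G_f^2\sigma_0^2/(\delta^2\epsilon^2)$. The bound of [1, Corollary 4.4] is exactly (5) with the last factor $1+B/d$ replaced by $B$. That count uses inner batches of size $\Theta(B)$, so it presupposes $B=\Omega(1)$. Hence Corollary 4.2 implies it, and improves it by a factor of order $d$ when $B\ge d$.

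*Remark 4.3.* Keep the values of $\eta$, $T$ and the batch sizes from (4), but run the algorithm with $m=1$. The right side of (3) is unchanged, so GFCOM has the same guarantee. It uses $2Tb_f(b_g+1)$ queries, which is bounded by (5) times $L/\epsilon$.

### 4.3 Discussion

The simplification comes from making the comparisons in $\mathcal H$, before $A$ is applied. Moving $x$ to $y$ changes $P_g(x)$ by at most $\beta\|x-y\|$. Replacing $g$ by $g_t$ changes it by at most $\sqrt d\,G_f\sigma_0/(\delta\sqrt{r_t})$ in root mean square. Both facts are immediate from the assumptions, and they replace three separate arguments:

- The first fact, followed by $A$, is the smoothness of $\Phi_\delta$.
- The second fact, followed by $A$, is the bias bound.
- The two facts together bound $p_t-p_{t-1}$, which replaces the five-term expansion in [1, Lemma C.1].

The gain in dimension has the same source. The bias calculation in [1] moves the norm inside the expectation over $w$. This amounts to bounding the operator norm of $A$ by $\sqrt d$, whereas it is at most $1$.

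## 5 Conclusion

We have proved the convergence theorem for GFCOM⁺ from first principles, with explicit constants and a smaller dependence on the dimension. We do not claim that the resulting complexity is optimal. Lower bounds that reflect the cost of the inner expectation would be a natural next step.

---

Appendix A establishes the properties of $A$ and $P_h$. Appendix B deduces Theorem 4.1 and Corollary 4.2. In both, we abbreviate

$$\kappa\triangleq L\sqrt{\frac{5d}{b_f}},\qquad \tau\triangleq\frac{G_f\sigma_0}{\delta}\sqrt{\frac{d}{\min\{b_g,b_g'\}}}.$$

## A Supporting Lemmas

**Lemma A.1.** *For every fixed $p\in\mathcal H$,*
$$\|Ap\|\le\|p\|_{\mathcal H},\qquad \mathbb E[A_tp]=Ap,\qquad \mathbb E\|(A_t-A)p\|^2\le\frac d{n_t}\|p\|_{\mathcal H}^2 .$$

*Proof.* For a unit vector $a$, symmetry gives $\mathbb E\langle a,w\rangle^2=1/d$. By Cauchy–Schwarz,
$$\langle a,Ap\rangle=\sqrt d\,\mathbb E[p\,\langle a,w\rangle]\le\|p\|_{\mathcal H}.$$
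The other two claims hold because $A_tp$ is the average of $n_t$ independent vectors, each with mean $Ap$ and second moment $d\|p\|_{\mathcal H}^2$. ∎

**Lemma A.2.** *Under Assumptions 3.1 and 3.2, the following hold for all fixed $x,y\in\mathbb R^d$:*

- *(a) $AP_g(x)=\nabla\Phi_\delta(x)\in\partial_\delta\Phi(x)$;*
- *(b) $\|P_g(x)-P_g(y)\|_{\mathcal H}\le\beta\|x-y\|$;*
- *(c) $\mathbb E\|P_{g_t}(x)-P_g(x)\|_{\mathcal H}^2\le\tau^2$;*
- *(d) $\mathbb E\|P_{g_t}(x)\|_{\mathcal H}^2\le5L^2$.*

*Proof.* (a) Rademacher's theorem and dominated convergence allow differentiation under the expectation. The divergence theorem then gives
$$\nabla\Phi_\delta(x)=\mathbb E[\nabla\Phi(x+\delta u)]=\frac d\delta\,\mathbb E[\Phi(x+\delta w)\,w].$$
The last expression equals $AP_g(x)$ because $w$ and $-w$ have the same law. The middle expression is the mean of a bounded random vector with values in the convex set $\partial_\delta\Phi(x)\subseteq\mathbb R^d$, so it lies in that set.

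(b), (c) The Lipschitz property of $F$ and the symmetry of $w$ give, for any Lipschitz $h$,
$$\|P_h(x)-P_g(y)\|_{\mathcal H}^2\le\frac{dG_f^2}{\delta^2}\,\mathbb E_w\|h(x+\delta w)-g(y+\delta w)\|^2 .$$
For (b), take $h=g$. For (c), take $h=g_t$ and $y=x$, and use $\mathbb E\|g_t(z)-g(z)\|^2\le\sigma_0^2/r_t$ for each $z$.

(d) We first show that every $\ell$-Lipschitz function $\varphi:\mathbb R^d\to\mathbb R$ satisfies
$$\mathbb E(\varphi(w)-\varphi(-w))^2\le2\pi^2\ell^2/d. \tag{6}$$
For $d=1$, the left side is at most $4\ell^2$. Let $d\ge2$. By mollification, we may assume that $\varphi$ is $C^1$.

Let $w,w'$ be the first two columns of a uniformly random orthogonal matrix. The half circle $\gamma(\theta)=w\cos\theta+w'\sin\theta$, $0\le\theta\le\pi$, joins $w$ to $-w$. By rotation invariance, $(\gamma(\theta),\gamma'(\theta))$ has the law of $(w,w')$ for each $\theta$. Given $w$, the vector $w'$ is uniform on the unit sphere of $w^\perp$. Hence, by Cauchy–Schwarz,
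$$\mathbb E(\varphi(w)-\varphi(-w))^2\le\pi\int_0^\pi\mathbb E\langle\nabla\varphi(\gamma),\gamma'\rangle^2\,\mathrm d\theta=\pi^2\,\mathbb E\langle\nabla\varphi(w),w'\rangle^2\le\frac{\pi^2\ell^2}{d-1},$$
which implies (6).

Now fix $\xi$ and $g_t$, and apply (6) to $\varphi(z)=F(g_t(x+\delta z);\xi)$ with $\ell=\delta L_f(\xi)\,r_t^{-1}\sum_iL_g(\zeta_{t,i})$. Since $\mathbb E[\ell^2]\le\delta^2L^2$, we obtain $\mathbb E\|P_{g_t}(x)\|_{\mathcal H}^2\le\pi^2L^2/2\le5L^2$. ∎

## B Convergence Analysis of Algorithm 1

For a random sequence $a=(a_t)_{t=0}^{T-1}$ with values in $\mathbb R^d$ or in $\mathcal H$, define the root-mean-square norm

$$\|a\|_T\triangleq\Big(\frac1T\sum_{t=0}^{T-1}\mathbb E\|a_t\|^2\Big)^{1/2}.$$

Write $\bar p_t=P_g(x_t)$ and $\nabla_t=\nabla\Phi_\delta(x_t)=A\bar p_t$. The left side of (3) is $\|\nabla\|_T^2$.

Since $g_t$ is independent of $x_t$, Lemma A.2(c, d) applies at $x=x_t$. Since $A_t$ is independent of everything drawn before it, Lemma A.1 applies conditionally to $p_t$ and $p_{t-1}$. In particular, all second moments below are finite.

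**Lemma B.1.** *Under the hypotheses of Theorem 4.1, we have $\|v-\nabla\|_T\le\kappa+3\tau+\frac12\|v\|_T$.*

*Proof.* Put $D_0=0$ and $D_t=p_t-p_{t-1}$ for $t\ge1$. With $s=m\lfloor t/m\rfloor$, unrolling the recursion gives
$$v_t-Ap_t=(A_s-A)p_s+\sum_{i=s+1}^t(A_i-A)D_i .$$
Each term has mean zero given the samples drawn before its empirical operator, so the terms are orthogonal. Lemmas A.1 and A.2(d) yield
$$\mathbb E\|v_t-Ap_t\|^2\le\kappa^2+\frac d{b_f'}\sum_{i=s+1}^t\mathbb E\|D_i\|_{\mathcal H}^2 .$$
Average over $t$. Each index $i$ occurs at most $m-1$ times and $d(m-1)\le b_f'$, so
$$\|v-Ap\|_T\le\kappa+\|D\|_T .$$
To bound $D_t$, pass from $p_t$ to $p_{t-1}$ through $\bar p_t$ and $\bar p_{t-1}$. By Lemma A.2(b, c) and $\beta\eta\le\frac12$,
$$\|D\|_T\le\tau+\beta\eta\|v\|_T+\tau\le2\tau+\tfrac12\|v\|_T .$$
Finally, since $A$ is a contraction,
$$\|Ap-\nabla\|_T\le\|p-\bar p\|_T\le\tau .$$
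The claim follows from the last three displays. ∎

### B.1 Proof of Theorem 4.1

*Proof.* By Lemmas A.1 and A.2(a, b), the map $\nabla\Phi_\delta=AP_g$ is $\beta$-Lipschitz. Since $\beta\eta\le\frac12$,
$$\Phi_\delta(x_{t+1})-\Phi_\delta(x_t)\le-\eta\langle\nabla_t,v_t\rangle+\frac\eta4\|v_t\|^2=\frac\eta2\Big(\|v_t-\nabla_t\|^2-\|\nabla_t\|^2-\frac12\|v_t\|^2\Big).$$
Take expectations and sum over $t$. As $\Phi_\delta(x_0)\le\Phi(x_0)+\delta L$ and $\Phi_\delta\ge\inf\Phi$, we get
$$\|\nabla\|_T^2\le\frac{2(R+\delta L)}{\eta T}+\|v-\nabla\|_T^2-\frac12\|v\|_T^2 .$$
By Lemma B.1,
$$\|v-\nabla\|_T^2-\tfrac12\|v\|_T^2\le2(\kappa+3\tau)^2\le4\kappa^2+36\tau^2,$$
and (3) follows. ∎

### B.2 Proof of Corollary 4.2

*Proof.* With the parameters (4), each of the three terms in (3) is at most $\epsilon^2/3$. Lemma A.2(a) turns this into the stationarity claim.

Evaluating $p_t$ at one pair $(w,\xi)$ takes $2b_g$ queries to $G$ and two queries to $F$. Since $T\ge12L^2/\epsilon^2\ge m$, at most $2T/m$ iterations use the batch size $b_f$. The number of queries is therefore at most
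$$2(b_g+1)\Big(\frac{2T}m\,b_f+2Tb_f'\Big)=244\,dmT\,(b_g+1).$$
Substituting (4) gives (5). ∎
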